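# Testing Colorability of Well-Conditioned Gaussian Graphical Models without Sparsity: A Dichotomy in Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many observations are needed to test whether the graph of a $d$-dimensional Gaussian graphical model is $K$-colorable, when no sparsity is assumed. We assume known constant bounds on the eigenvalues of the covariance matrix, and take alternatives at a small fixed relative Frobenius distance $\delta$ from the null. For $K=2$, the optimal sample size is of order $\sqrt d$, and a polynomial-time test attains it. For every fixed $K\ge3$, it is $d^{1-\Theta(1/\log(1/\delta))}$; here our test takes exponential time. The separation between two and three colors is information-theoretic. More generally, for homomorphisms into a fixed graph $F$ with at least one edge, the first rate holds if $F$ is bipartite and the second holds otherwise. The same dichotomy holds in edit distance, provided that the alternative counts only edges of strength at least a constant times $d^{-1/2}$.

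## 1 Introduction

Combinatorial inference tests global properties of the graph of a graphical model [14]. It is most needed when the number of variables $d$ exceeds the number of observations $n$. Sun, Lu and Liu [15] brought the property testers of Goldreich, Goldwasser and Ron [7] into this setting. They gave tests of bipartiteness and $K$-colorability against graphs that are $\epsilon d^2$ edits away. Their two tests share one statistical guarantee and differ mainly in running time.

That guarantee does not reach high dimensions. It requires $s^2\log^4(dn)/n\to0$, where $s$ bounds the degrees, while a graph that is $\epsilon d^2$ edits from colorable has $s\ge2\epsilon d$. For fixed $\epsilon$ this forces $n\gg d^2$. The obstacle is not specific to their method: Wasserman, Kolar and Rinaldo [17] show that, without structural assumptions, reliable inference about individual edges requires $n>d$. Recent tests of trees and separation numbers [2, 5] reduce the number of covariance entries read, but assume oracle access to those entries.

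In this paper we show that colorability can be tested with polynomially fewer observations than variables, without sparsity. The number of colors then matters statistically. Suppose that the covariance eigenvalues lie in $[1,\kappa]$, and that under the alternative the precision matrix is at Frobenius distance at least $\delta\sqrt d$ from every matrix with a colorable graph. For fixed $\kappa>1$, small fixed $\delta$ and large $d$, we prove the following.

- Bipartiteness takes $\Theta(\sqrt d)$ observations. The test runs in polynomial time and, under the null, also finds an approximate bipartition.
- For fixed $K\ge3$, $K$-colorability takes between $d^{1-5/k_\delta}$ and $d^{1-1/(3k_\delta)}$ observations, where
$$k_\delta=\frac{\log(1/\delta)}{\log(1/q)},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Thus no exponent below one works for all $\delta$, whatever the running time.
- Testing for a homomorphism into a fixed graph $F$ with at least one edge follows the first rate if $F$ is bipartite, and the second otherwise.

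Hell and Nešetřil [9] proved that the same boundary separates the polynomial-time homomorphism problems from the NP-complete ones. Our statistical version needs no complexity assumption.

The closest earlier work in technique is that of Kong and Valiant [10, 11]. They estimate covariance spectra and the noise level of a dense regression from $o(d)$ observations, and obtain rates of the form $d^{1-1/\log(1/\delta)}$ for the latter. Our general upper bound applies their polynomial method uniformly over colorings. The other results need different ideas. For bipartiteness, we prove that a maximum-cut-type problem on the *squared covariances* identifies the two sides of the graph, much as pairwise statistics identify a tree in the Chow–Liu algorithm [4]. For three colors, we construct bipartite models in which some edges are hidden behind a long chain of random rotations. Both of our lower bounds use a mixture over the null. A fixed null would not suffice, because a given well-conditioned covariance matrix can be tested at this separation with a bounded number of observations [3].

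## 2 Combinatorial Inference without Sparsity

We first state the testing problem and then give two algorithms.

Let $X_1,\dots,X_n$ be i.i.d. $N_d(0,\Sigma)$ and let $\Theta=\Sigma^{-1}$. The graph $G(\Theta)$ joins $i\ne j$ when $\Theta_{ij}\ne0$. For a known constant $\kappa>1$, the parameter space is
$$\mathcal M_\kappa=\{\Theta=\Theta^\top:\ \kappa^{-1}I\preceq\Theta\preceq I\}.$$
After rescaling, it contains the parameter space of [15]. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm.

Fix a finite simple graph $F$ with at least one edge. A coloring is a map $\chi:[d]\to V(F)$. It *violates* a pair $i\neq j$ if $\chi(i)$ and $\chi(j)$ are not adjacent in $F$. A graph is $F$-colorable if some coloring violates none of its edges. The complete graph on $K$ vertices gives $K$-colorability. Summing over ordered pairs, put
$$\mathrm{cost}(\Theta,\chi)=\frac1d\sum_{(i,j)\text{ violated}}\Theta_{ij}^2,\qquad \Delta_F(\Theta)=\min_\chi\ \mathrm{cost}(\Theta,\chi)^{1/2}.$$
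For $0<\delta\le 1$ and $\Theta\in\mathcal M_\kappa$, we test
$$H_0:\ G(\Theta)\text{ is }F\text{-colorable},\qquad H_1:\ \Delta_F(\Theta)\ge\delta.\tag{2.1}$$
Since $\|\Theta\|_{\mathrm F}$ is of order $\sqrt d$, the number $\delta$ is a relative distance. Neither hypothesis restricts degrees or individual edge strengths. If $F$ is bipartite, there are homomorphisms in both directions between $F$ and a single edge, so (2.1) is exactly the bipartiteness problem.

To compare with the edit distance of [7, 15], let $G_\beta(\Theta)$ consist of the edges with $|\Theta_{ij}|\ge\beta/\sqrt d$, and consider
$$H_1'(\epsilon,\beta):\ \text{every coloring violates at least }\epsilon d^2\text{ edges of }G_\beta(\Theta).\tag{2.2}$$
This implies $H_1$ with $\delta=\beta\sqrt{2\epsilon}$. We prove upper bounds against $H_1$ and lower bounds against $H_1'$, so each holds in both formulations. The order $d^{-1/2}$ is the largest that $\epsilon d^2$ entries can have in $\mathcal M_\kappa$. Such matrices do not satisfy the column-wise $\ell_1$ bound of [15].

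### 2.1 Bipartiteness Test

For vectors $v=(v_1,\dots,v_d)$ in $\mathbb R^d$, define
$$\Psi(v)=\sum_{i,j}\Sigma_{ij}^2\langle v_i,v_j\rangle-2\sum_i\Sigma_{ii}\|v_i\|.$$
This objective involves no matrix inversion. For a bipartite model, its minimizers nevertheless encode both the bipartition and the diagonal of $\Theta$.

**Lemma 2.1.** Let $\Theta\succ0$ have a bipartite graph with proper coloring $s\in\{\pm1\}^d$, and put $\theta_i=\Theta_{ii}$. For every $v$,
$$\Psi(v)+\sum_i\Sigma_{ii}\theta_i\ \ge\ \sum_i\frac{\Sigma_{ii}}{\theta_i}(\|v_i\|-\theta_i)^2+\frac12\sum_{i\ne j}\frac{\Theta_{ij}^2}{\theta_i\theta_j}\Big\|\frac{v_i}{\theta_i}+\frac{v_j}{\theta_j}\Big\|^2.$$
Both sides vanish at $v_i=s_i\theta_ie_1$.

A proposed bipartition can also be checked without inversion. With $S=\mathrm{diag}(s)$, the coloring $s$ is proper exactly when $(S\Theta+\Theta S)/2$ is a diagonal matrix $\Lambda$. Multiplying by $\Sigma$ on both sides turns this into the quadratic identity $(\Sigma S+S\Sigma)/2=\Sigma\Lambda\Sigma$.

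---
**Algorithm 1** Bipartiteness Test

**Input:** the observations and the separation $\delta$.

**Step 1:** Take six disjoint batches of $n_0=\min\{\lfloor n/6\rfloor,d\}$ observations. Let $\widehat\Sigma_1,\dots,\widehat\Sigma_6$ be the batch averages of $X_tX_t^\top$.

**Step 2:** Over $\|v_i\|\le1$, minimize up to additive error $1$
$$\widehat\Psi(v)=\sum_{i,j}(\widehat\Sigma_1)_{ij}(\widehat\Sigma_2)_{ij}\langle v_i,v_j\rangle-2\sum_i(\widehat\Sigma_1)_{ii}\|v_i\|.$$

**Step 3:** Put $u_i=v_i/\|v_i\|$, or $u_i=e_1$ if $v_i=0$. Draw $g\sim N_d(0,I)$ and set $\hat s_i=\mathrm{sign}\langle g,u_i\rangle$, $S=\mathrm{diag}(\hat s_i)$ and $\Lambda=\mathrm{diag}(\hat s_i\|v_i\|)$.

**Step 4:** Compute $\widehat R=(\widehat\Sigma_3S+S\widehat\Sigma_3)/2-\widehat\Sigma_3\Lambda\widehat\Sigma_4$. Compute $\widehat R'$ in the same way from batches 5 and 6.

**Output:** the coloring $\hat s$, and REJECT if $\mathrm{tr}(\widehat R\widehat R')>\delta^2d/2$, otherwise ACCEPT.

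---

Step 2 is a semidefinite program in the Gram matrix of the $v_i$ and auxiliary variables $t_i$ with $t_i^2\le\|v_i\|^2$. Step 3 is the rounding of Goemans and Williamson [6]. The remaining work is $O(d^3)$, so the test runs in polynomial time.

### 2.2 General Colorability Test

For general $F$ we approximate the inverse by a polynomial, as in [11]. Let $k\ge1$ be the least integer with $2q^{k+1}\le\delta/4$. With $T_{k+1}$ the Chebyshev polynomial, define $p(x)=\sum_{l=0}^kc_lx^l$ by
$$1-xp(x)=T_{k+1}\Big(\frac{\kappa+1-2x}{\kappa-1}\Big)\Big/\,T_{k+1}\Big(\frac{\kappa+1}{\kappa-1}\Big).$$
The denominator is at least $q^{-k-1}/2$. Hence
$$\|p(\Sigma)-\Theta\|\le\delta/4\quad\text{for all }\Theta\in\mathcal M_\kappa.\tag{2.3}$$

---
**Algorithm 2** $F$-colorability Test

**Input:** the observations, $F$, $\kappa$ and $\delta$.

**Step 1:** Form $\widehat\Sigma_1,\dots,\widehat\Sigma_{2k}$ from disjoint batches of $n_0=\min\{\lfloor n/(2k)\rfloor,d\}$ observations.

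**Step 2:** Compute $\widehat P=\sum_{l=0}^kc_l\widehat\Sigma_l\cdots\widehat\Sigma_1$. Compute $\widehat P'$ in the same way from the last $k$ batches.

**Step 3:** Minimize $\widehat{\mathrm{cost}}(\chi)=d^{-1}\sum_{(i,j)\text{ violated}}\widehat P_{ij}\widehat P'_{ij}$ over all colorings.

**Output:** REJECT if the minimum exceeds $\delta^2/4$, otherwise ACCEPT.

---

Step 3 searches $|V(F)|^d$ colorings. We make no claim of computational efficiency for this algorithm.

## 3 Statistical Property

The *risk* of a test is the sum of its worst-case type-I and type-II error probabilities over $\mathcal M_\kappa$. We first bound the risk of the two algorithms, assuming $n_0\ge1$.

**Theorem 3.1.** Let $F$ be bipartite and let $\eta=\sqrt d/n_0$. There is $C=C(\kappa)$ such that Algorithm 1 has risk at most $C\delta^{-2}\sqrt\eta$ for (2.1). Moreover, under $H_0$, its coloring satisfies $\mathbb E\,\mathrm{cost}(\Theta,\hat s)\le C\sqrt\eta$.

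**Theorem 3.2.** For every $F$ there is $C=C(F,\kappa,\delta)$ such that Algorithm 2 has risk at most $C\,(d^{1-1/(2k)}/n_0)^k$ for (2.1).

In Theorem 3.1, $\kappa$ and $\delta$ affect only the constant. In Theorem 3.2 they enter the exponent. The next two theorems, which apply to all tests, show that this difference belongs to the problems themselves.

**Theorem 3.3.** Let $F$ be bipartite. There are $\epsilon,\beta>0$, depending only on $\kappa$, with the following property. If $d\to\infty$ and $n=o(\sqrt d)$, every test of $H_0$ against $H_1'(\epsilon,\beta)$ has risk at least $1-o(1)$.

**Theorem 3.4.** Let $F$ be non-bipartite. There are $\epsilon=\epsilon(F)>0$ and $c=c(\kappa)>0$ with the following property. Fix an integer $m\ge3$ and put $\beta_m=c\,q^{2m}m^{-3/2}$. If $d\to\infty$ and $n=o(d^{1-2/m})$, every test of $H_0$ against $H_1'(\epsilon,\beta_m)$ has risk at least $1-o(1)$.

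Let $n^*$ be the least $n$ for which some test of (2.1) has risk at most $1/3$.

**Corollary 3.5 (Dichotomy).** Fix $F$ and $\kappa>1$. There is $\delta_0>0$ such that, for each fixed $\delta\le\delta_0$ and all large $d$,
$$\begin{aligned}c\sqrt d\le n^*\le C\delta^{-4}\sqrt d&\qquad\text{if }F\text{ is bipartite},\\ d^{1-5/k_\delta}\le n^*\le d^{1-1/(3k_\delta)}&\qquad\text{otherwise},\end{aligned}$$
where $c,C>0$ depend only on $\kappa$. For each sufficiently small fixed $\epsilon$, and $\beta$ small enough given $\epsilon$, the same bounds hold against $H_1'(\epsilon,\beta)$ with $\delta=\beta\sqrt{2\epsilon}$.

We do not determine the best dependence on $\delta$ in the first line, or the best constant multiplying $1/k_\delta$ in the second. The lower bounds use dense graphs under both hypotheses, so they do not apply when sparsity is known.

---

# Supplement

Section A collects auxiliary results, Section B proves Lemma 2.1, and Sections C–F prove the results of Section 3. Constants $c,C>0$ may change from line to line and never depend on $n$ or $d$.

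## A Auxiliary Lemmas

We use the following standard facts [16].

- An $a\times b$ standard Gaussian matrix with $a\le b$ has all its singular values within $\sqrt a+t$ of $\sqrt b$, with probability at least $1-2e^{-t^2/2}$.
- Let $\widehat\Sigma$ come from $n_0$ observations with $\Sigma\preceq\kappa I$, and let $W$ be fixed. Then $\mathbb E\widehat\Sigma^2=(1+1/n_0)\Sigma^2+(\mathrm{tr}\,\Sigma/n_0)\Sigma$ and $\mathrm{Var}\,\mathrm{tr}(\widehat\Sigma W)\le2\kappa^2\|W\|_{\mathrm F}^2/n_0$. By the Hanson–Wright inequality, with probability at least $1-2e^{-u}$,
$$|\mathrm{tr}((\widehat\Sigma-\Sigma)W)|\le C\kappa\big(\|W\|_{\mathrm F}\sqrt{u/n_0}+\|W\|u/n_0\big).\tag{A.1}$$
- (Grothendieck's inequality.) If $\|v_i\|\le1$ for all $i$, then $|\sum_{i,j}E_{ij}\langle v_i,v_j\rangle|\le2\max_{x,y\in\{\pm1\}^d}|x^\top Ey|$.

The first lemma controls every statistic used by the algorithms.

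**Lemma A.1.** Let $\Theta\in\mathcal M_\kappa$. Let $\widehat\Sigma_1,\dots,\widehat\Sigma_j$ come from independent batches of size $n_0\le d$, and put $L=d/n_0$. For fixed matrices $M_0,\dots,M_j$ of operator norm at most one, let
$$\zeta=\mathrm{tr}(M_j\widehat\Sigma_j\cdots M_1\widehat\Sigma_1M_0)-\mathrm{tr}(M_j\Sigma\cdots M_1\Sigma M_0).$$

(i) $\mathbb E\zeta^2\le CL^j\|M_0\|_{\mathrm F}^2/d\le CL^j$, where $C=C(j,\kappa)$.

(ii) If $L^j\le d$ and $a\ge1$, then $|\zeta|\le C\sqrt{dL^j}$ with probability at least $1-Ce^{-ad}$, where $C=C(j,\kappa,a)$.

*Proof.* Put $V_0=M_0$ and $V_l=M_l\widehat\Sigma_lV_{l-1}$. Telescoping gives
$$\zeta=\sum_{l=1}^j\mathrm{tr}((\widehat\Sigma_l-\Sigma)W_l),\qquad W_l=V_{l-1}M_j\Sigma\cdots M_{l+1}\Sigma M_l.$$
The matrix $W_l$ is independent of $\widehat\Sigma_l$. Its operator and Frobenius norms are at most $\kappa^j$ times those of $V_{l-1}$.

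Since $\mathbb E\widehat\Sigma_l^2\preceq3\kappa^2LI$, we have $\mathbb E\|V_l\|_{\mathrm F}^2\le CL^l\|M_0\|_{\mathrm F}^2$. The variance bound now gives (i).

For (ii), each bound below fails with probability at most $2e^{-ad}$. We have $\|\widehat\Sigma_l\|\le CL$, and so $\|V_l\|\le CL^l$. Applying (A.1) to $V_{l-1}V_{l-1}^\top$ with $u=ad$ gives
$$\|V_l\|_{\mathrm F}^2\le\|\widehat\Sigma_l\|\,\mathrm{tr}(\widehat\Sigma_lV_{l-1}V_{l-1}^\top)\le CL\big(\|V_{l-1}\|_{\mathrm F}^2+L^{2l-1}\big).$$
As $L^l\le d$, induction yields $\|V_l\|_{\mathrm F}^2\le CdL^l$. Applying (A.1) to each $W_l$ gives $|\zeta|\le C(\sqrt{dL^j}+L^j)\le C\sqrt{dL^j}$. ∎

The next lemma shows that a rotation at the end of a long chain is almost invisible. Let $I\preceq T\preceq\kappa I$. Suppose that the indices of $T$ are divided into layers $0,\dots,m$ of at most two indices each, and that $T$ is block tridiagonal with respect to these layers. Draw $n$ observations from $N(0,T\otimes I_h)$. Each index of $T$ then carries an $n\times h$ data matrix. Stack the matrices of layer $l$ into a matrix $Y_l$ with $h$ columns. For $D\in SO(h)$, let $\mathbb P_D$ be the law of
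$$(Y_0,\ Y_1Q_1,\ \dots,\ Y_{m-1}Q_{m-1},\ Y_mD),$$
where the $Q_l$ are independent Haar orthogonal matrices.

**Lemma A.2.** If $2n\le h$, then $\mathrm{TV}(\mathbb P_D,\mathbb P_{D'})\le3\sqrt\kappa\,h\,(4n/h)^{m/2}$ for all $D,D'\in SO(h)$.

*Proof.* We move a small rotation from layer $m$ to layer $0$, shrinking it at each step.

Block Cholesky factorization in reverse order gives $T-I/2=UU^\top$, with $U$ upper block bidiagonal. We may therefore write
$$Y_l=a_lZ_l+b_lZ_{l+1}+E_l/\sqrt2,\qquad b_m=0.$$
Here $a_l,b_l$ are fixed matrices of norm at most $\sqrt\kappa$. The $Z_l,E_l$ are independent standard Gaussian matrices with $h$ columns and at most $2n$ rows.

Fix a skew-symmetric $B$ and a small $t>0$. Let $P_l$ project onto the row space of $Z_l$, and let $P_l^\perp=I-P_l$. Starting from $B_m=B$ and $R_m=e^{tB}$, define
$$B_{l-1}=B_l-P_l^\perp B_lP_l^\perp,\qquad R_{l-1}=\exp(-tP_l^\perp B_lP_l^\perp)R_l.$$
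Each $R_l$ is orthogonal and depends only on $Z_{l+1},\dots,Z_m$. Also $Z_lR_{l-1}=Z_lR_l$. Finally $R_l=I+tB_l+O(t^2)$, where the remainder has a deterministic bound because $\|B_l\|_{\mathrm F}\le\|B\|_{\mathrm F}$.

By downward induction, the matrices $Z_lR_l$ and $E_lR_l$ are again independent standard Gaussians. Since
$$Y_lR_l=a_lZ_lR_l+b_lZ_{l+1}R_{l+1}+E_lR_l/\sqrt2,$$
the family $(Y_lR_l)_l$ has the same law as $(Y_l)_l$. The Haar matrices absorb $R_1,\dots,R_{m-1}$. Hence $\mathbb P_{e^{-tB}D}$ is the law of
$$(Y_0R_0,\ Y_1Q_1,\ \dots,\ Y_{m-1}Q_{m-1},\ Y_mD).$$

Condition on everything except $Z_0$ and $E_0$. Then $Y_0R_0$ and $Y_0$ are Gaussian with the same covariance, which is at least $I/2$. Their means differ by $b_0Z_1(R_1-I)$. As $Z_1$ is independent of $R_1$,
$$\mathrm{TV}(\mathbb P_{e^{-tB}D},\mathbb P_D)\le\sqrt\kappa\,\mathbb E\|Z_1(R_1-I)\|_{\mathrm F}\le t\sqrt{2\kappa n\,\mathbb E\|B_1\|_{\mathrm F}^2}+O(t^2).$$
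Now $B_{l-1}=P_lB_l+P_l^\perp B_lP_l$, so $\|B_{l-1}\|_{\mathrm F}^2\le2\|P_lB_l\|_{\mathrm F}^2$. The projection $P_l$ is independent of $B_l$ and has mean at most $(2n/h)I$. Therefore
$$\mathbb E\|B_1\|_{\mathrm F}^2\le(4n/h)^{m-1}\|B\|_{\mathrm F}^2.$$
Write $D'=e^{-B}D$ with $\|B\|_{\mathrm F}\le\pi\sqrt h$. Sum the bound over $1/t$ equal steps and let $t\to0$. ∎

The last lemma gives such a chain whose precision matrix is bipartite and joins the two ends. It starts from the tridiagonal matrix used in lower bounds for first-order optimization [13]. From now on, put
$$\rho=\frac{\kappa-1}{\kappa+1},\qquad\omega=\frac{1+\kappa^{-1}}2.$$
Then $\omega(I+W)\in\mathcal M_\kappa$ whenever $W$ is symmetric and $\|W\|\le\rho$.

**Lemma A.3.** For each $m\ge3$, there is an $m\times m$ matrix $B$ with $\|B\|\le\rho$ and $|B_{1m}|\ge c(\kappa)q^{2m}/m$ that has the following property. Index
$$T=\omega^{-1}\begin{pmatrix}I&B\\B^\top&I\end{pmatrix}^{-1}$$
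by $u_1,\dots,u_m,v_1,\dots,v_m$. Then $T$ is block tridiagonal when $u_i$ is placed in layer $i-1$ and $v_j$ in layer $j$.

*Proof.* Let $\kappa'=(1-\rho^2)^{-1}$. Let $A$ be the $m\times m$ tridiagonal matrix with diagonal entries $a=(\kappa'+1)/2$ and off-diagonal entries $b=(\kappa'-1)/4$. Its eigenvalues $a+2b\cos(\pi i/(m+1))$ lie in $[1+c/m^2,\kappa']$.

Let $\Gamma$ be the lower triangular Cholesky factor of the pentadiagonal matrix $A^2-A$. Then $\Gamma_{ij}=0$ unless $i-2\le j\le i$. Set $B=A^{-1}\Gamma$. We have $BB^\top=I-A^{-1}$, so $\|B\|\le\rho$, and block inversion gives
$$\omega T=\begin{pmatrix}A&-\Gamma\\-\Gamma^\top&\Gamma^{-1}A\Gamma\end{pmatrix}.$$
The matrix $\Gamma^{-1}A\Gamma$ vanishes above its first superdiagonal. It is also symmetric, hence tridiagonal. This proves the claim about layers.

The last column of $\Gamma$ has one nonzero entry, so $B_{1m}=(A^{-1})_{1m}\Gamma_{mm}$. Here $\Gamma_{mm}^2\ge\lambda_{\min}(A^2-A)\ge c/m^2$. Since $a/b=q^2+q^{-2}$, the determinant recursion gives $\det A=b^m\sum_{i=0}^mq^{4i-2m}$. Thus $|(A^{-1})_{1m}|=b^{m-1}/\det A\ge cq^{2m}$. ∎

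## B Proof of Lemma 2.1

Let $B_{ij}=\Theta_{ij}/\sqrt{\theta_i\theta_j}$ for $i\ne j$, and $B_{ii}=0$. The matrix $\Gamma=(I+B)^{-1}$ has entries $\sqrt{\theta_i\theta_j}\,\Sigma_{ij}$. With $S=\mathrm{diag}(s)$ we have $SBS=-B$, so the eigenvalues $b_1,\dots,b_d$ of $B$ lie in $(-1,1)$.

For $X=\mathrm{diag}(x)$, put $\mathcal Q(x)=\mathrm{tr}(\Gamma X\Gamma X)-\mathrm{tr}(\Gamma X^2)$. Let $\widetilde X$ be the matrix $X$ written in an orthonormal eigenbasis of $B$. Then
$$\mathcal Q(x)=-\frac12\sum_{k,l}\widetilde X_{kl}^2\,\frac{b_k+b_l}{(1+b_k)(1+b_l)}.$$
Since $S$ commutes with $X$, replacing $\Gamma$ by $S\Gamma S=(I-B)^{-1}$ leaves $\mathcal Q(x)$ unchanged. So the same formula holds with every $b_k$ negated. Averaging the two formulas gives
$$\mathcal Q(x)=\frac12\sum_{k,l}\frac{\widetilde X_{kl}^2(b_k+b_l)^2}{(1-b_k^2)(1-b_l^2)}\ \ge\ \frac12\|BX+XB\|_{\mathrm F}^2=\frac12\sum_{i\ne j}B_{ij}^2(x_i+x_j)^2.$$
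Moreover, $\mathcal Q(x)=0$ when $BX+XB=0$, which holds for $x=s$.

Apply the inequality to each coordinate of the vectors $v_i/\theta_i$, and sum:
$$\sum_{i,j}\Sigma_{ij}^2\langle v_i,v_j\rangle\ge\sum_i\frac{\Sigma_{ii}}{\theta_i}\|v_i\|^2+\frac12\sum_{i\ne j}B_{ij}^2\Big\|\frac{v_i}{\theta_i}+\frac{v_j}{\theta_j}\Big\|^2.$$
Adding $\sum_i\Sigma_{ii}(\theta_i-2\|v_i\|)$ to both sides proves the lemma. ∎

## C Proof of Theorem 3.1

We may assume $\eta\le1$, since otherwise the claims are trivial. With $L=d/n_0$ we have $L=\eta\sqrt d$ and $\eta\ge d^{-1/2}$.

**The test statistic.** Condition on Steps 2 and 3, and put $Z=(S\Theta+\Theta S)/2-\Lambda$. Its off-diagonal entries are $\pm\Theta_{ij}$ on monochromatic pairs and zero elsewhere. Thus
$$\|Z\|_{\mathrm F}^2=d\,\mathrm{cost}(\Theta,\hat s)+\sum_i(\theta_i-\|v_i\|)^2\le2d.\tag{C.1}$$
The symmetric matrix $R=\Sigma Z\Sigma=(\Sigma S+S\Sigma)/2-\Sigma\Lambda\Sigma$ satisfies $\|Z\|_{\mathrm F}\le\|R\|_{\mathrm F}\le\kappa^2\|Z\|_{\mathrm F}$. Each monomial in $\mathrm{tr}(\widehat R\widehat R')$ contains at most four sample covariances, all from distinct batches. Lemma A.1(i) gives
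$$\mathbb E\big|\mathrm{tr}(\widehat R\widehat R')-\|R\|_{\mathrm F}^2\big|\le CL^2=C\eta^2d.\tag{C.2}$$

**Type-I Error.** For sign vectors $x,y$,
$$\sum_{i,j}(\widehat\Sigma_1)_{ij}(\widehat\Sigma_2)_{ij}x_iy_j=\mathrm{tr}\big(\mathrm{diag}(x)\widehat\Sigma_1\mathrm{diag}(y)\widehat\Sigma_2\big).$$
Apply Lemma A.1(ii) to these $4^d$ traces and to the $2^d$ traces $\mathrm{tr}(\mathrm{diag}(x)\widehat\Sigma_1)$. Grothendieck's inequality, used as in [8], then shows that with probability at least $1-Ce^{-d}$,
$$\sup_{\|v_i\|\le1}|\widehat\Psi(v)-\Psi(v)|\le C\sqrt d\,L=C\eta d.$$
Work on this event, under $H_0$. The minimizer in Lemma 2.1 is feasible because $\theta_i\le1$. Since also $\Sigma_{ii}\ge1$, the output of Step 2 satisfies
$$\sum_i(\|v_i\|-\theta_i)^2+\frac12\sum_{i\ne j}\Theta_{ij}^2\Big\|\frac{v_i}{\theta_i}+\frac{v_j}{\theta_j}\Big\|^2\le C\eta d.$$
We have $\|u_i-v_i/\theta_i\|\le\kappa\,|\|v_i\|-\theta_i|$ and $\sum_j\Theta_{ij}^2\le1$. It follows that
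$$\sum_{i\ne j}\Theta_{ij}^2\|u_i+u_j\|^2\le C\eta d.$$
The probability over $g$ that $\hat s_i=\hat s_j$ is the angle between $u_i$ and $-u_j$ divided by $\pi$. This is at most $\|u_i+u_j\|/2$. By Cauchy–Schwarz, the expected cost of $\hat s$ is at most $C\sqrt\eta$.

The excluded event contributes at most $Ce^{-d}$ to the expected cost, so the claim about the coloring follows. Equations (C.1) and (C.2) now give $\mathbb E|\mathrm{tr}(\widehat R\widehat R')|\le C\sqrt\eta\,d$. By Markov's inequality, the type-I error is at most $C\delta^{-2}\sqrt\eta$.

**Power.** Under $H_1$, (C.1) gives $\|R\|_{\mathrm F}^2\ge\delta^2d$, whatever Steps 2 and 3 produce. By (C.2), the test accepts with probability at most $C\delta^{-2}\eta^2$. ∎

## D Proof of Theorem 3.2

Let $P=p(\Sigma)$ and $\eta=L^k/\sqrt d=(d^{1-1/(2k)}/n_0)^k$. We may assume that $\eta$ is below a small constant. Let $\Pi_a$ be the coordinate projection onto $\chi^{-1}(a)$. Summing over ordered non-adjacent pairs of colors, including $a=b$, we have
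$$d\,\widehat{\mathrm{cost}}(\chi)=\sum_{ab\notin E(F)}\mathrm{tr}(\Pi_a\widehat P\,\Pi_b\widehat P'^\top)-\sum_i\widehat P_{ii}\widehat P'_{ii}.$$
The same formula with $P$ in place of $\widehat P$ and $\widehat P'$ gives $d\,\mathrm{cost}(P,\chi)$.

Apply Lemma A.1(ii) with $j\le2k$, and take a union bound over the $|V(F)|^d$ colorings. With probability at least $1-Ce^{-d}$, the first sum is within $C\eta d$ of its population value for every $\chi$.

The second sum does not depend on $\chi$. Lemma A.1(i) with $M_0=e_ie_i^\top$ gives $\mathbb E(\widehat P_{ii}-P_{ii})^2\le CL^k/d$. So the mean absolute error of that sum is at most $C\eta d$. Consequently, with probability at least $1-C\eta$,
$$\max_\chi|\widehat{\mathrm{cost}}(\chi)-\mathrm{cost}(P,\chi)|\le\delta^2/8.$$
By (2.3), $\mathrm{cost}(P,\chi)^{1/2}$ is within $\delta/4$ of $\mathrm{cost}(\Theta,\chi)^{1/2}$.

**Type-I Error.** On this event, under $H_0$, the minimum in Step 3 is at most $3\delta^2/16$, so the test accepts.

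**Power.** On the same event, under $H_1$, the minimum is at least $7\delta^2/16$, so the test rejects. ∎

## E Proof of Theorem 3.3

We construct a prior on each hypothesis and show that the two laws of the data are at total variation distance $o(1)$. Assume $d=2h$; for odd $d$, add an independent variable. Throughout, $n^2/h\to0$. We omit the common factor $\omega$ from all precision matrices, since it only rescales the data.

**Step 1: The priors.** For an $h\times h$ matrix $M$ with $\|M\|\le\rho$, let $(y,z)$ have precision matrix $\left(\begin{smallmatrix}I&-M\\-M^\top&I\end{smallmatrix}\right)$. The observed vector is $(y+z,y-z)/\sqrt2$. Its precision matrix is
$$\Theta(M)=I+\frac12\begin{pmatrix}-M-M^\top&M-M^\top\\M^\top-M&M+M^\top\end{pmatrix}.$$
The data are equivalent to two $n\times h$ matrices $Y$ and $Z=YM+\Xi$. The rows of $Y$ have precision $I-MM^\top$, and $\Xi$ is independent standard Gaussian noise.

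Let $\sigma=\sigma(\kappa)$ be a small constant. On skew-symmetric matrices, let $\gamma$ be the Gaussian density proportional to $\exp(-h\|N\|_{\mathrm F}^2/(4\sigma^2))$. Draw $N$ from the density proportional to
$$\gamma(N)\,\det(I-NN^\top)^{-n/2}\,\mathbf 1\{\|N\|\le\rho\}.$$
This law is invariant under orthogonal conjugation.

Under the null, take $M=NS$, where $S=\mathrm{diag}(s)$ has independent uniform signs. The graph of $\Theta(N)$ is bipartite. Changing the sign of $z_i$ exchanges two observed variables, so the graph of $\Theta(NS)$ is bipartite too. Under the alternative, take $M=NQ$, with $Q$ Haar orthogonal. Writing $Z^0=YN+\Xi$, the two data sets are distributed as $(Y,Z^0S)$ and $(Y,Z^0Q)$.

**Step 2: The law of $N$ given $Y$.** For small $\sigma$, the event $\|Y\|^2\le h/(16\sigma^2)$ has probability $1-o(1)$. Restrict to it. The determinant in the prior cancels the one in the likelihood. So, given $Y$, the matrix $N$ has the centered Gaussian law
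$$\gamma_Y(N)\propto\gamma(N)\exp(\|YN\|_{\mathrm F}^2/2),$$
conditioned on $\|N\|\le\rho$. The covariance of $\gamma_Y$ lies between that of $\gamma$ and twice that of $\gamma$.

Increasing the covariance of a centered Gaussian decreases the measure of every symmetric convex set [1]. Hence, for small $\sigma$, the law $\gamma_Y$ gives probability $1-o(1)$ to
$$\|N\|\le\rho,\qquad\|N\|_{\mathrm F}^2\ge\sigma^2h/2,\tag{E.1}$$
uniformly in $Y$. Thus (E.1) also holds with probability $1-o(1)$ under the prior. In Steps 4 and 5 we take $N\sim\gamma_Y$ given $Y$, which changes the laws by $o(1)$.

**Step 3: The alternative is far from bipartite.** The law of $M=NQ$ is invariant under left and right rotations. So we may condition on a matrix $M^0$ obeying the bounds (E.1), and take $M=Q_1M^0Q_2$ with $Q_1,Q_2$ independent and Haar on $SO(h)$.

Apart from $O(d)$ entries, each entry of $\Theta(M)$ has the form $\pm(M_{ij}\pm M_{ji})/2$ with $i\ne j$. Such an entry has second moment $\|M^0\|_{\mathrm F}^2/(2h^2)\ge c/d$ and fourth moment at most $C/d^2$. For a two-coloring $\chi$, put
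$$\psi_\chi=d^{-2}\sum_{(a,b)\text{ violated}}\min\{1,\sqrt d\,|\Theta(M)_{ab}|\}.$$
There are at least $d^2/2-d$ violated ordered pairs. The Paley–Zygmund inequality therefore gives $\mathbb E\psi_\chi\ge4c_0$, with $c_0=c_0(\kappa)>0$.

An $\ell$-Lipschitz function on $SO(h)^2$, in the Frobenius metric, deviates from its mean by $t$ with probability at most $2e^{-cht^2/\ell^2}$ [12]. Here $\ell\le C/\sqrt d$. A union bound over the $2^d$ colorings gives $\min_\chi\psi_\chi\ge3c_0$ with probability $1-o(1)$. Every coloring then violates at least $c_0d^2$ edges of strength at least $c_0/\sqrt d$. Restoring the factor $\omega$, this is $H_1'(c_0,\omega c_0)$.

**Step 4: A reference law.** Write $Y=Y^0V$, where $Y^0=(YY^\top)^{1/2}$. The $n\times h$ matrix $V$ has orthonormal rows, is uniformly distributed, and is independent of $Y^0$. Denote its columns by $v_1,\dots,v_h$, and complete its rows to an orthonormal basis by the rows of $V_\perp$.

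Under $\gamma_Y$, the block $VNV^\top$ and the columns of $VNV_\perp^\top$ are independent. Those columns are identically distributed, and all these laws depend only on $Y^0$. Moreover, $I\preceq\mathrm{Cov}(Z^0\mid Y)\preceq\frac54I$. As an operator on $\mathbb R^n\otimes\mathbb R^h$, this covariance therefore has the form
$$\Gamma\otimes I+(I\otimes V)^\top K^0(I\otimes V),\qquad\|K^0\|\le1/4,$$
where $\Gamma$ and $K^0$ depend only on $Y^0$.

Let $\bar\Gamma\succeq I$ be the average of its $h$ diagonal $n\times n$ blocks. Because $\sum_iv_iv_i^\top=I$, this average also depends only on $Y^0$. Given $Y$, the reference law $\mathbb Q$ has independent $N(0,\bar\Gamma)$ columns. It is invariant under right rotations. Since $Z^0Q$ is distributed as $(Z^0S)Q$, it suffices to show that the conditional law of $Z^0S$ is close to $\mathbb Q$.

Multiply on the left by $\bar\Gamma^{-1/2}$. The reference law becomes standard Gaussian, and the covariance of $Z^0$ becomes $I+E$, where
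$$E=(I\otimes V)^\top K(I\otimes V)-\bar K\otimes I,\qquad\|K\|\le\frac14,\qquad\|\bar K\|\le\frac n{4h}.$$
Here $K$ depends only on $Y^0$, and $\bar K$ is the average diagonal block of the first term. Split $K$ into $n\times n$ blocks $K^{ab}$ according to its first tensor factor. The $n\times n$ block $E_{ij}$ linking columns $i$ and $j$ has entries
$$(E_{ij})_{ab}=v_i^\top K^{ab}v_j-\mathbf 1\{i=j\}\,\mathrm{tr}(K^{ab})/h.\tag{E.2}$$

**Step 5: The second moment.** Put $\widetilde S=I\otimes S$. Gaussian integration shows that, given $Y$, the chi-square divergence from $\mathbb Q$ satisfies
$$1+\chi^2=\mathbb E_s\det(I-E\widetilde SE\widetilde S)^{-1/2}=\mathbb E_s\exp\Big(\sum_{j\ge1}\frac{\mathrm{tr}\,(E\widetilde S)^{2j}}{2j}\Big).$$
The first trace equals $s^\top As$, where $A_{ij}=\|E_{ij}\|_{\mathrm F}^2$.

For the other traces, let $\tau=n/h$ and $\Pi=I\otimes(V^\top V+\tau I)$. Then $E=\Pi^{1/2}E'\Pi^{1/2}$ with $\|E'\|\le1/4$. Let $W=\Pi^{1/2}\widetilde S\Pi^{1/2}$, so that $\|W\|\le2$. For $j\ge2$, Hölder's inequality for Schatten norms gives
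$$|\mathrm{tr}\,(E\widetilde S)^{2j}|\le4^{-2j}2^{2j-4}\,\mathrm{tr}\,W^4.$$
Put $w=\|VSV^\top\|\le1$. Expanding in powers of $\tau$,
$$\mathrm{tr}\,W^4=n\,\mathrm{tr}\big((V^\top V+\tau I)S\big)^4\le n^2(w^4+4\tau w^2+11\tau^2).$$
Since $n^2\tau^2\to0$, Cauchy–Schwarz yields
$$1+\chi^2\le(1+o(1))\big(\mathbb E_se^{s^\top As}\big)^{1/2}\big(\mathbb E_se^{Cn^2w^4}\big)^{1/2}.\tag{E.3}$$
We show that both factors tend to one in probability.

*The first factor.* Let $o,o'$ be two columns of a Haar orthogonal matrix. For every fixed $h\times h$ matrix $U$,
$$\mathbb E(o^\top Uo-\mathrm{tr}\,U/h)^4+\mathbb E(o^\top Uo')^4\le C\|U\|_{\mathrm F}^4/h^4.$$
For the first term, replace $U$ by its traceless part and write a standard Gaussian vector as its length times $o$. For the second, condition on $o$ and use $\mathbb E\|U^\top o\|^4\le3\|U\|_{\mathrm F}^4/h^2$.

The $v_i$ are the first $n$ coordinates of such columns. By (E.2) and Minkowski's inequality,
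$$(\mathbb EA_{ij}^2)^{1/2}\le C\|K\|_{\mathrm F}^2/h^2\le Cn^2/h^2.$$
Hence $\mathbb E(\mathrm{tr}\,A+\|A\|_{\mathrm F})\le Cn^2/h\to0$. The Hanson–Wright moment bound [16] states that $\mathbb E_se^{s^\top As}\le\exp(\mathrm{tr}\,A+C\|A\|_{\mathrm F}^2)$ when $\|A\|_{\mathrm F}\le c$. So the first factor tends to one.

*The second factor.* Realize $V=(GG^\top)^{-1/2}G$, with $G$ standard Gaussian. Chevet's inequality [16] gives
$$\mathbb E\sup_{\|u\|=1}\|G^\top u\|_4\le C(h^{1/4}+\sqrt n).$$
By Gaussian concentration and the singular value bound, with probability $1-o(1)$ we have $\sum_i\langle u,v_i\rangle^4\le C/h$ for all unit vectors $u$. On this event, Hoeffding's inequality and a $1/4$-net give
$$\mathbb P_s(w>t)\le2\cdot9^ne^{-cht^2}.$$
Since $n=o(\sqrt h)$, the right side is at most $2e^{-cht^2/2}$ for $t\ge h^{-1/4}$ and large $h$. Using $w^4\le w^2$ and $n^2=o(h)$, we obtain
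$$\mathbb E_se^{Cn^2w^4}\le e^{Cn^2/h}+\mathbb E_s\big[e^{Cn^2w^2}\mathbf 1\{w>h^{-1/4}\}\big]=1+o(1).$$

By (E.3), $\chi^2\to0$ in probability. The two laws of the data are therefore at total variation distance $o(1)$. Together with Step 3, this proves the theorem. ∎

## F Proofs of Theorem 3.4 and Corollary 3.5

Let $g$ be the length of a shortest odd cycle in $F$. We embed the chain of Lemma A.3 so that one end rotation gives a graph that maps into the $g$-cycle. Another end rotation gives a graph that is far from $F$-colorable.

**Step 1: The chain.** Let $\nu$ be the largest power of two such that $f=4m\nu$ satisfies $(g-1)f\le d$. Then $f>d/(2g)$. Put $h=2\nu$. Let $\mathsf H$ be the symmetric orthogonal Hadamard matrix of order $\nu$, whose entries are $\pm\nu^{-1/2}$.

Take $B$ and $T$ from Lemma A.3, and rotate the layers as in Lemma A.2, with $Q_0=I$ and $Q_m=D$. Given the rotations, this is a Gaussian model on $2mh=f$ coordinates, arranged in blocks $u_i,v_j$ of size $h$. Its precision matrix is $\omega(I+W_D)$, with $\|W_D\|\le\rho$. The only nonzero blocks of $W_D$ are
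$$(W_D)_{u_iv_j}=B_{ij}Q_{i-1}^\top Q_j$$
and their transposes. In particular, $(W_D)_{u_1v_m}=B_{1m}D$. We use two elements of $SO(h)$:
$$D_0=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad D_1=\begin{pmatrix}\mathsf H&0\\0&\mathsf H\end{pmatrix}.$$

**Step 2: The embedding.** Choose disjoint vertex sets $V_1,\dots,V_g\subseteq[d]$. Each of $V_1,\dots,V_{g-2}$ has $f$ vertices, indexed by $[\nu]\times[4m]$. Each of $V_{g-1},V_g$ has $mh-\nu$ vertices.

Let $\phi_1,\phi_2,\phi_3\in\{\pm1\}^{4m}$ repeat the patterns $(+,+,+,+)$, $(+,-,+,-)$ and $(+,+,-,-)$. For $a\le g-2$, let $J_{a,r}:\mathbb R^\nu\to\mathbb R^d$ send $x$ to the vector $x\otimes\phi_r/\sqrt{4m}$ supported on $V_a$. These maps are isometries with mutually orthogonal ranges.

Define an isometry $J:\mathbb R^f\to\mathbb R^d$ as follows.

- Map the first $\nu$ coordinates of block $u_1$ by $J_{1,1}$.
- Map the first $\nu$ coordinates of block $v_m$ by $J_{g-2,2}$.
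- Identify the remaining $u$-coordinates with $V_{g-1}$, and the remaining $v$-coordinates with $V_g$.

Now set
$$\Theta_D=\omega\Big(I+JW_DJ^\top+\frac\rho2\sum_{a=1}^{g-3}\big(J_{a,3}\mathsf HJ_{a+1,3}^\top+J_{a+1,3}\mathsf HJ_{a,3}^\top\big)\Big).$$
The second and third terms act on orthogonal subspaces, and each has norm at most $\rho$. Hence $\Theta_D\in\mathcal M_\kappa$.

An observation from $\Theta_D$ is the image under $J$ of an observation from the chain, plus an independent Gaussian vector. The law of that vector involves neither $D$ nor the $Q_l$. By Lemma A.2, the mixtures for $D_0$ and $D_1$ are at total variation distance at most
$$3\sqrt\kappa\,h\,(4n/h)^{m/2}.$$
Since $h$ is of order $d$, this is $o(1)$ when $n=o(d^{1-2/m})$.

**Step 3: The null.** The upper left block of $D_0$ vanishes. So every edge of $G(\Theta_{D_0})$ joins two cyclically consecutive sets among $V_1,\dots,V_g$. The graph maps into the $g$-cycle, and hence into $F$, for all values of the $Q_l$.

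**Step 4: The alternative.** The matrix $\Theta_{D_1}$ contains the additional term
$$\omega B_{1m}\big(J_{1,1}\mathsf HJ_{g-2,2}^\top+J_{g-2,2}\mathsf HJ_{1,1}^\top\big).$$
Call an edge strong if its weight has absolute value at least $\omega|B_{1m}|/(8m\sqrt\nu)$. By Lemma A.3 and $\nu\le d/(4m)$, this threshold is at least $\beta_m/\sqrt d$ for a suitable $c(\kappa)$.

Suppose $g=3$. Distinct vertices $(i,x),(j,y)\in V_1$ have weight
$$\omega B_{1m}\mathsf H_{ij}\big(\phi_2(x)+\phi_2(y)\big)/(4m).$$
So the strong edges contain a clique on $f/2$ vertices. Every coloring has at least $f^2/(8|V(F)|)-f/4$ monochromatic edges in this clique.

Suppose $g\ge5$. The strong edges contain the complete bipartite graph between each two cyclically consecutive sets among $V_1,\dots,V_{g-2}$. A cycle of odd length $g-2$ has no homomorphism into $F$, by the choice of $g$. Thus every coloring violates an edge of each of the $f^{g-2}$ cycles that take one vertex from each set. An edge lies in $f^{g-4}$ such cycles, so at least $f^2$ strong edges are violated.

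In both cases, $H_1'(\epsilon,\beta_m)$ holds for large $d$, with $\epsilon$ depending only on $F$. This proves Theorem 3.4. ∎

**Proof of Corollary 3.5.** Suppose $F$ is bipartite. Theorem 3.1 gives the upper bound. If $\delta\le\beta\sqrt{2\epsilon}$ for the constants of Theorem 3.3, then $H_1$ contains the alternative of that theorem. The sample size needed against this fixed alternative cannot be $o(\sqrt d)$ along any subsequence, which gives the lower bound.

Suppose $F$ is non-bipartite. As $\delta\to0$, the degree $k$ in Algorithm 2 satisfies $k/k_\delta\to1$. The largest $m$ with $\beta_m\sqrt{2\epsilon}\ge\delta$ satisfies $m/k_\delta\to1/2$. For small $\delta$ we thus have $1/(2k)>1/(3k_\delta)$ and $2/m<5/k_\delta$. Theorems 3.2 and 3.4 give the stated bounds.

For the edit-distance version, the upper bounds apply because $H_1'(\epsilon,\beta)$ implies $H_1$. The lower bounds apply because this alternative only grows when $\epsilon$ or $\beta$ decreases. ∎
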